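\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sks}{s_{\mathrm{KS}}}
\newcommand{\smax}{s_{\max}}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\Vote}{Vote}
\DeclareMathOperator{\He}{He}

\title{A Sharp Threshold for Recovering a Large Community\\ in the Unbalanced Stochastic Block Model}
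\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of large communities in the stochastic block model when the number of communities and their sizes are arbitrary. Mukherjee, Peng and Zhang recover a large cluster in polynomial time once the largest one has size $\Omega(\sqrt{p(1-q)n}\log n/(p-q))$. Zurek and Chen later needed only the square root of the logarithm.

We lower the required size to $(1+\eps)\kappa\sqrt{q(1-q)n}/(p-q)$, provided that the largest cluster also exceeds $n^\eps$ and is large enough for majority voting. The constant $\kappa\in[e^{-1/2},1]$ is determined by the relative cluster sizes through an explicit recursion. It equals $1$ only when all sizes are equal, so every imbalance moves the threshold strictly below the Kesten--Stigum value. The algorithm is not given $p$, $q$, the sizes, or the number of clusters.

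We also prove a matching low-degree lower bound for every list of sizes. If the threshold is polynomially larger than $\sqrt n$, then polynomials of degree $n^{\Omega(1)}$ fail below $1-\eps$ times the threshold.
\end{abstract}

\section{Introduction}
Graph clustering asks for groups of vertices that are more densely connected to one another than to the rest of a network. The stochastic block model (SBM) is the standard setting in which to ask how weak such groups can be before efficient algorithms stop finding them. We consider the following version.

\begin{definition}[The $\SBM(n,k,p,q)$ model]
A set $V$ of $n$ vertices is divided into hidden clusters $V_1,\dots,V_k$, where $k\ge2$, of sizes $\smax=s_1\ge\dots\ge s_k\ge1$. Let $0\le q<p\le1$. Each pair of vertices is joined independently, with probability $p$ if it lies inside a cluster and with probability $q$ otherwise.
\end{definition}

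A cluster is \emph{recovered} if the algorithm outputs exactly its vertex set. The classical spectral algorithms \cite{McS,Vu} need all clusters to be large. Ailon, Chen and Xu \cite{ACX} allowed small clusters, but assumed a gap in the list of sizes. Two later results removed this assumption.
\begin{itemize}
\item Mukherjee, Peng and Zhang \cite{MPZ} recover a cluster of size at least $\smax/7$ when $\smax\ge 2^{13}\sqrt{p(1-q)n}\log n/(p-q)$ and $\max\{p(1-p),q(1-q)\}=\Omega(\log n/n)$.
\item Zurek and Chen \cite{ZC} use a semidefinite program to recover all clusters of size at least $C\sqrt{pn\log n}/(p-q)$. This is the best published bound of this form that we know of for arbitrary sizes.
\end{itemize}
Both algorithms are tuned using $p$ and $q$. The authors of \cite{MPZ} ask whether this can be avoided, and whether their logarithmic factor can be improved.

Leading constants are understood in two special cases. Put
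\[
\sks:=\frac{\sqrt{q(1-q)n}}{p-q}.
\]
For many equal clusters, with most edges running between clusters, $\sks$ is the size at which the Kesten--Stigum threshold is reached \cite{DKMZ,CMSW}. For one cluster among singletons the critical size is $e^{-1/2}\sks$ instead \cite{DM,HWX,SW}. So the constant must depend on the other clusters, and we are led to two questions.
\begin{enumerate}
\item \emph{For an arbitrary list of sizes, what is the threshold for efficiently recovering a large cluster, including its leading constant?}
\item \emph{Can this threshold be reached without knowing the parameters?}
\end{enumerate}

\subsection{Our contributions}
We identify the constant and reach it with an algorithm that sees only the graph. For sizes well above $\sqrt n$, we show that low-degree polynomials cannot improve on it.

\subsubsection{Recovering large clusters in the SBM}
Let $\pi_a=s_a/n$. Given a positive semidefinite $k\times k$ matrix $K$, choose vectors $\phi_1,\dots,\phi_k$ with Gram matrix $K$. Let $P_a$ be the density of $N(\phi_a,I)$, and put
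\[
\bar P=\sum_a\pi_aP_a,\qquad Q(K)_{ab}=\int\frac{P_aP_b}{\bar P}.
\]
The matrix $Q(K)$ does not depend on the choice of vectors.

\begin{definition}[The constant $\kappa$]\label{def:kappa}
For a scale $c>0$, let $x_a=c\,s_a/\smax$ and $\Phi_c(K)_{ab}=x_ax_bQ(K)_{ab}$. Set $K_0=0$ and $K_{t+1}=\Phi_c(K_t)$. Call $c$ \emph{subcritical} if $K_t(a,a)\le1$ for all $t$ and $a$. Then $\kappa=\kappa(\pi)$ is the supremum of the subcritical scales.
\end{definition}

\begin{theorem}[Recovering one large cluster]\label{thm:main}
For every $\eps\in(0,1/2]$ there are a constant $C_\eps$ and a randomized polynomial time algorithm, whose only input is the graph, with the following property. Let $G$ be drawn from $\SBM(n,k,p,q)$, and suppose that
\[
\text{\rm(A)}\quad \smax\ge(1+\eps)\,\kappa\,\sks,\qquad\qquad
\text{\rm(B)}\quad \smax\ge\max\Big\{C_\eps\frac{p(1-q)\log n}{(p-q)^2},\ n^\eps\Big\}.
\]
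Then with probability $1-O(n^{-2})$ the algorithm outputs at least one set, and every set it outputs is a cluster of size at least $\smax/3$. If moreover $\smax\ge(1+\eps)\sks$, it outputs exactly the clusters of size $\smax$.
\end{theorem}

\begin{proposition}\label{prop:kappa}
For every list of sizes,
\[
\frac1e\le\kappa^2\le\min\Big\{1,\ \frac1e\Big(1+\frac{18\sum_as_a^2}{n\,\smax}\Big)\Big\}.
\]
Moreover, $\kappa=1$ if and only if all sizes are equal.
\end{proposition}

We make three remarks. (1) For large $n$, the hypothesis of \cite{MPZ} implies (A) and (B) with $\eps=1/2$. Indeed, it gives $\smax\ge\sqrt n$ and $\smax\ge\smax^2/n\ge 2^{26}p(1-q)\log^2n/(p-q)^2$. The bound in (A) is smaller than that of \cite{MPZ} by a factor of order $\sqrt{p/q}\,\log n$, and smaller than that of \cite{ZC} by a factor of order at least $\sqrt{(p/q)\log n}$. (2) The first term in (B) has the order of the information-theoretic limit for equal clusters when $p/q$ and $(1-q)/(1-p)$ are bounded \cite{CX}. (3) For one cluster of size $o(n)$ among singletons, $\kappa\to e^{-1/2}$. Sohn and Wein \cite{SW} identified this low-degree threshold for the planted dense subgraph problem, and noted that a matching polynomial time algorithm did not seem to be known. Theorem~\ref{thm:main} supplies one under (B).

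\paragraph{Recovering more clusters.} The peeling strategy of \cite{ACX,MPZ} gives the following.

\begin{corollary}\label{cor:peel}
Let $n_j=s_j+\dots+s_k$. Suppose that for every $j\le k'$ the size $s_j$ is at least $(1+\eps)\sqrt{q(1-q)n_j}/(p-q)$ and at least the right side of {\rm(B)}. Then a polynomial time algorithm, given only $G$, outputs with probability $1-O(n^{-2})$ a list that begins with $V_1,\dots,V_{k'}$, up to the order of clusters of equal size.
\end{corollary}

In particular, every cluster whose size satisfies (B) and is at least $(1+\eps)\sks$ is recovered, whatever the other sizes are.

\subsubsection{A matching lower bound}
As is customary for low-degree bounds, we draw the labels independently. In the \emph{random-label model}, vertex $i$ receives label $z_i=a$ with probability $\pi_a$, so that $s_a$ is the expected size of cluster $a$.

\begin{theorem}[Low-degree hardness]\label{thm:lower}
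For every $\eps\in(0,1/2]$ there is $c_\eps>0$ such that the following holds in the random-label model. Suppose that $0<q<p\le3/4$ and $\smax\le(1-\eps)\kappa\,\sks$. Let $f$ be a polynomial in the adjacency matrix, and let $\cM\subseteq V$ satisfy $\deg f+|\cM|\le c_\eps(\sks/\sqrt n)^{1/4}$. Then, for every value of the labels $z_\cM$,
\[
\big|\E[f\mid z_\cM]\big|\le3^{|\cM|}\sqrt{\E f^2}.
\]
\end{theorem}

To interpret this, let $\smax=o(n)$ and let $I_r$ be the indicator that $r$ given vertices share a cluster. The theorem gives $\E[fI_r]\le3^r\,\E[I_r]\sqrt{\E f^2}$. For $r=2$, the squared correlation $\E[fI_2]^2/(\E f^2\,\E I_2)$ is therefore at most $81\smax/n=o(1)$. For $r=3$ we get $\E[fI_3]/\sqrt{\E f^2}\le27(\smax/n)^2$. In contrast, the indicator that the three vertices lie in a recovered cluster of size $\Theta(\smax)$ achieves order $(\smax/n)^{3/2}$. So these polynomials cannot match the recovery of even one large cluster.

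The permitted degree is superlogarithmic once $\sks=\omega(\sqrt n\log^4n)$, and it is $n^{\Omega(1)}$ once $\sks\ge n^{1/2+\Omega(1)}$. Like any low-degree bound, this is evidence of hardness for general algorithms and not a proof of it. Theorem~\ref{thm:main} also holds in the random-label model (Remark~\ref{rem:random}).

\subsection{Our techniques}
\paragraph{Previous SBM algorithms.} The algorithm of \cite{MPZ} projects onto the top singular vectors of a submatrix of the adjacency matrix. It then extracts a set in which one cluster has a clear plurality, and finishes by voting. We keep this outline. However, below $\sks$ the signal of a cluster is smaller than the spectral norm of the noise, so we need a different subspace.

\paragraph{High-level idea of our algorithm.} When sizes differ, the neighborhood of a vertex carries information about the size of its cluster. The recursion in Definition~\ref{def:kappa} tracks this information. We encode it in counts of small rooted trees, and use these counts to weight the vertices along self-avoiding paths. If $K_t(a,a)>1$, every step of such a path improves the signal-to-noise ratio of cluster $a$ by a fixed factor. Paths of constant length then give a subspace whose dimension is a tiny fraction of $n$, and which captures a constant fraction of the indicator of $V_a$.

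A small reserved sample of pairs turns this subspace into a small vertex set containing a constant fraction of $V_a$. On that set the noise in a second reserved sample is weak, and a convex program isolates the cluster. Finally, we try all parameter values and select among the results by a test that uses no parameters.

\paragraph{The lower bound.} We expose labels one vertex at a time. An exact identity expresses the effect of one label on a polynomial through the effects of neighboring labels on its derivatives. Induction on the degree then reproduces the recursion $\Phi_c$. Cycles perturb the recursion slightly, and the condition $K(a,a)<1$ makes these perturbations contract.

\subsection{Other related work}
Mukherjee and Zhang \cite{MZ} recover the largest cluster by power iteration, with a factor $\log^7n$. G\"osgens and Dreveton \cite{GD} analyze common-neighbor counting for arbitrary sizes. Chen and Xu \cite{CX} reach a constant multiple of $\sks$ for equal clusters. Hajek, Wu and Xu \cite{HWX} reach $e^{-1/2}\sks$ for a single cluster of size $n^{1-o(1)}$ in a sparse graph. Some restriction like the one in Theorem~\ref{thm:lower} is necessary. At size $\Theta(\sqrt n)$, guessing a few vertices improves the constant for planted cliques at will \cite{AKS}. Below $\sqrt n$, a different threshold appears \cite{BCCFV,CMSW,CGV}.

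The map $\Phi_c$ is a form of the state evolution of approximate message passing (AMP) \cite{LKZ}. Cavity calculations have shown that unequal groups can help detection \cite{ZMN}. The passage between AMP and tree polynomials follows Montanari and Wein \cite{MW}, and self-avoiding paths come from \cite{Mas,HS}. Our lower bound expands in the underlying noise, as \cite{SW} does. Li \cite{Li} and Fu, Jones, Sohn and Wein \cite{FJSW} recently showed that polynomials of growing degree cannot beat AMP in rank-one Gaussian models with a fixed prior. Like \cite{Li}, we use a Gaussian channel tuned to a fixed point. Here the noise is Bernoulli, and all estimates must be uniform in the rank $k$, which may be of order $n$.

\paragraph{Layout of the paper.} Section~\ref{sec:prelim} collects tools and proves Proposition~\ref{prop:kappa}. Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists open problems.

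\section{Preliminary Notations and Tools}\label{sec:prelim}
\paragraph{Notations.} Write $\Delta=p-q$. Let $A$ be the adjacency matrix, $J$ the all-ones matrix, and $X=\sum_a\one_{V_a}\one_{V_a}^\top$. We write $N_T(v)$ for the number of neighbors of $v$ in $T$, and $B[T]$ for the principal submatrix of $B$ on $T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Projectors are orthogonal.

The entrywise product is $\circ$ and the entrywise exponential is $\exp^\circ$. By the Schur product theorem, both preserve the order $\preceq$ on positive semidefinite matrices. We write $\diag H\le\delta$ if all diagonal entries of $H$ are at most $\delta$. We say that $H$ is \emph{$\delta$-close to $K$} if $0\preceq H\preceq K+\Gamma$ for some $\Gamma\succeq0$ with $\diag\Gamma\le\delta$. This is a one-sided notion.

\paragraph{Noise on a subspace.} For $\Pi=I$ the next bound is due to Bandeira and van Handel \cite{BvH}. Its proof uses the known method of creation and annihilation operators; see \cite{BKNPW,Hei}.

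\begin{lemma}\label{lem:noise}
Let $W$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its upper entries are independent centered Bernoulli variables with variances $\sigma_{ij}^2\ge0$. Let $\Pi$ be a fixed projector, and put $\sigma^2=\max_i\sum_j\sigma_{ij}^2\Pi_{jj}$. For every integer $r\ge1$,
\[
\Pr\big[\|\Pi W\Pi\|>9(\sigma+\sqrt r)\big]\le n\,9^{-r}.
\]
\end{lemma}
\begin{proof}
Discard the pairs $e=\{i,j\}$ with $\sigma_e=0$. Let $p_e$ be the Bernoulli parameter of $e$, and let $E_e=e_ie_j^\top+e_je_i^\top$. Expand a random vector in the range of $\Pi$ as $y=\sum_Fy_F\prod_{e\in F}(W_e/\sigma_e)$, so that $\E\|y\|^2=\sum_F\|y_F\|^2$. Since $W_e^2=\sigma_e^2+(1-2p_e)W_e$, multiplication by $\Pi W\Pi$ equals $\mathcal C+\mathcal C^*+\mathcal N$, where
\[
(\mathcal Cy)_F=\sum_{e\in F}\sigma_e\Pi E_e\,y_{F-e},\qquad(\mathcal Ny)_F=\Pi\sum_{e\in F}(1-2p_e)E_e\,y_F.
\]
Consider $y$ of degree at most $r$. On such vectors $\|\mathcal N\|\le\sqrt{2r}$, by bounding the spectral norm by the Frobenius norm.

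Expand $\sum_F\|(\mathcal Cy)_F\|^2$ over pairs $e,e'\in F$. Since $\|\Pi E_{ij}v\|^2\le2(\Pi_{ii}v_j^2+\Pi_{jj}v_i^2)$, the terms with $e=e'$ total at most $2\sigma^2\E\|y\|^2$. For the other terms fix $H=F\setminus\{e,e'\}$. Put $t_{ijl}=\sigma_{ij}(y_{H+\{i,j\}})_l$ for pairs $\{i,j\}\notin H$, and $t_{ijl}=0$ otherwise. After adding the nonnegative terms with $e=e'\notin H$, the contribution of $H$ is
\[
\sum_{i,i',j,l}\Pi_{ii'}\,t_{i'lj}\,t_{ijl}\le\|t\|^2\le\tfrac12\sum_{e\notin H}\|y_{H+e}\|^2.
\]
The first inequality holds because $\Pi$ and the swap of two indices are contractions. Summing over $H$ counts each $y_F$ at most $r$ times. So $\|\mathcal C\|^2\le2\sigma^2+r/2$ on degree at most $r$, and the same bound holds for $\mathcal C^*$.

Multiplication therefore has norm at most $3(\sigma+\sqrt r)$ on degree at most $r$. Applying it $r$ times to each $\Pi e_i$ gives $\E\operatorname{tr}(\Pi W\Pi)^{2r}\le n(3\sigma+3\sqrt r)^{2r}$. Markov's inequality finishes the proof.
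\end{proof}

\paragraph{The recursion.} Given $K$, let $\E_a$ and $\bar\E$ denote expectation over $g\sim P_a$ and $g\sim\bar P$. Put
\begin{equation}\label{eq:L}
h_a=\langle\phi_a,g\rangle-\tfrac12K_{aa},\qquad L_a(h)=\frac{e^{h_a}}{\sum_b\pi_be^{h_b}},\qquad \rho_a=\pi_aL_a.
\end{equation}
Then $L_a=P_a/\bar P$, the vector $\rho$ is a probability vector, and $Q(K)_{ab}=\bar\E L_aL_b=\E_bL_a$. Under $\E_b$ the vector $h$ is Gaussian, with covariance $K$ and means $K_{ab}-K_{aa}/2$.

\begin{lemma}\label{lem:Q}
Let $K,\Gamma\succeq0$.
\begin{enumerate}
\item[(a)] $Q$ is continuous, and $Q(K)\preceq Q(K+\Gamma)$.
\item[(b)] $Q(K)\preceq\sum_w\pi_w\big(\exp\langle\phi_a-\phi_w,\phi_b-\phi_w\rangle\big)_{a,b}$. In particular, $\diag Q(K)\le e^2$ if the entries of $K$ lie in $[0,1]$.
\item[(c)] If $\diag\Gamma\le\delta\le1$, then $Q(K+\Gamma)\preceq e^{2\sqrt\delta}\,Q(K)\circ\exp^\circ((1+\sqrt\delta)\Gamma)$.
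\end{enumerate}
Parts (a) and (c) hold for arbitrary positive weights $\pi_a$.
\end{lemma}
\begin{proof}
Continuity follows by dominated convergence from $P_aP_b/\bar P\le P_b/\pi_a$. Let $\phi'_a$ and $P'_a$ correspond to $\Gamma$. Then $K+\Gamma$ corresponds to the densities $P_a(g)P'_a(g')$. Since $v^\top Q(K)v=\int(\sum_av_aP_a)^2/\bar P$, Cauchy--Schwarz in $g'$ gives (a). For (b), use $1/\bar P\le\sum_w\pi_w/P_w$ and $\int P_aP_b/P_w=\exp\langle\phi_a-\phi_w,\phi_b-\phi_w\rangle$.

For (c), write the denominator as $\bar P(g)\sum_w\rho_w(g)P'_w(g')$, and apply the argument of (b) in $g'$. For each $w$, the Gram matrix of the vectors $\phi'_a-\phi'_w$ is at most $(1+\sqrt\delta)\Gamma+(1+\delta^{-1/2})\delta J\preceq(1+\sqrt\delta)\Gamma+2\sqrt\delta J$. Exponentiate entrywise and integrate over $g$.
\end{proof}

By (a), the matrices $K_t$ increase with $t$. Also, replacing $c$ by $c'\ge c$ replaces $K_t$ by a matrix that is at least $(c'/c)^2K_t$. Hence every $c<\kappa$ is subcritical. At a subcritical scale, $K_t$ converges to a fixed point of $\Phi_c$ with entries in $[0,1]$.

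\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Since $K_1(1,1)=c^2$, we have $\kappa\le1$. If all sizes are equal, then $K_t=c^2J$ for $t\ge1$, so $\kappa=1$. Otherwise $P_1\ne\bar P$ for $K_1=xx^\top$. Then $K_2(1,1)>1$ at $c=1$, and $\kappa<1$ by continuity.

Let $c^2=1/e$. We show by induction that the vectors of $K_t$ have norms and pairwise distances at most $1$. By Lemma~\ref{lem:Q}(b), $K_{t+1}(a,a)\le x_a^2e\le1$. By the same bound, the next squared distance between $a$ and $b$ is at most an average over $w$ of
\[
\alpha_a^2+\alpha_b^2-2\alpha_a\alpha_be^{-\|\phi_a-\phi_b\|^2/2},\qquad\text{where }\alpha_a=x_ae^{\|\phi_a-\phi_w\|^2/2}\le1.
\]
This is at most $\alpha_a^2+\alpha_b^2-\alpha_a\alpha_b\le1$. Hence $\kappa^2\ge1/e$.

Finally, let $K$ be the fixed point at a subcritical scale $c$, and let $m=K_{11}>0$. We have $K_{1b}\le\sqrt{K_{bb}}\le\min(1,ex_b)$, so $e^{2K_{1b}}\le1+18s_b/s_1$. By Cauchy--Schwarz,
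\[
\frac m{c^2}=Q(K)_{11}\ge\frac{(\E_1e^{\langle\phi_1,g\rangle})^2}{\bar\E e^{2\langle\phi_1,g\rangle}}=\frac{e^m}{\sum_b\pi_be^{2K_{1b}}}\ge\frac{em}{1+18\sum_b\pi_bs_b/s_1}.\qedhere
\]
\end{proof}

The next lemma is what makes the running time uniform over all lists of sizes.

\begin{lemma}\label{lem:time}
For every $\eps'>0$ there is $t_0$, depending only on $\eps'$, with the following property. If $c\ge(1+\eps')\kappa$, then $K_t(a,a)>1$ for some $a$ and some $t\le t_0$.
\end{lemma}
\begin{proof}
Suppose that $\diag K_t\le1$ for all $t\le t_0$. In particular $c\le1$. Let $\lambda=1/(1+\eps')$. We show that the iterates of $\lambda\Phi_c=\Phi_{\sqrt\lambda c}$ have diagonal at most $1$, which contradicts $\sqrt\lambda c>\kappa$. Choose $\delta\in(0,1]$ so small that $\lambda'=\lambda e^{2\sqrt\delta}$ satisfies $\lambda'e^{2\delta}<1$ and $\lambda'(e^{(1+\sqrt\delta)\delta}-1)<\delta$.

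Fix $a$. By telescoping, there is $t<t_0$ for which $\Gamma_0=K_{t+1}-K_t\succeq0$ satisfies $\Gamma_0(a,a)+\sum_b\pi_b\Gamma_0(b,b)\le2/t_0$. The set $\cI=\{b:\Gamma_0(b,b)\le2t_0^{-1/2}\}$ contains $a$, and its complement has $\pi$-weight at most $t_0^{-1/2}$. Define $\Phi'$ on $\cI\times\cI$ matrices like $\Phi_c$, but with the denominator $\bar P'=\sum_{b\in\cI}\pi_bP_b$. Then $\Phi'(H[\cI])\succeq\Phi_c(H)[\cI]$ for all $H\succeq0$. For $H=K_t$, the $b$-th diagonal entry of the difference is at most
\[
\sum_{w\notin\cI}\pi_w\int\frac{P_b^2P_w}{(\bar P')^2}=O(t_0^{-1/2}),
\]
by Jensen's inequality for the denominator and $\diag K_t\le1$. Thus $K=K_t[\cI]$ satisfies $\Phi'(K)=K+\Gamma_1$, where $\Gamma_1\succeq0$ and $\diag\Gamma_1=O(t_0^{-1/2})$.

Let $H$ be $\delta$-close to $K$, with witness $\Gamma$, and put $E=\exp^\circ((1+\sqrt\delta)\Gamma)\succeq J$. By Lemma~\ref{lem:Q},
\[
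\lambda\Phi'(H)\preceq\lambda'\,\Phi'(K)\circ E\preceq K+\Gamma_1+\lambda'\,\Phi'(K)\circ(E-J).
\]
For large $t_0$, the middle matrix has diagonal at most $1$, and the last is $\delta$-close to $K$. By induction, every iterate of $\lambda\Phi_c$, restricted to $\cI$, has both properties. Since $a\in\cI$ and $a$ was arbitrary, we are done.
\end{proof}

\section{The algorithm in the SBM}\label{sec:alg}
Fix $\eta=\eps/10$, $R=10^4/\eta$ and $\vartheta_0=1+\eps/6$. The analysis chooses a finite set $\mathcal F$ and constants $\xi,\ell,C_1,\gamma,C_\eps$, in this order. They depend only on $\eps$, as do the implicit constants. We assume that $n$ is large. ``With high probability'' means with probability $1-O(n^{-4/\eps})$.

We color each pair of vertices independently with color $1$, $2$ or $3$, with probabilities $1-2\eta$, $\eta$ and $\eta$. Let $\Omega_l$ be the indicator matrix of color $l$, with zero diagonal. Put
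\[
d=(1-2\eta)nq(1-q),\qquad Y=\frac{\Omega_1\circ(A-qJ)}{\sqrt d},\qquad B_l=\frac{\Omega_l\circ(A-qJ)}{\eta\Delta}\quad(l=2,3).
\]

A \emph{tree polynomial} is a formal linear combination of finite rooted trees. Given rooted trees $\tau_1,\dots,\tau_\ell$, take a path $v_0v_1\cdots v_\ell$ and identify the root of $\tau_r$ with $v_r$ for each $r$. Define a matrix whose $(i,j)$ entry is the sum of $\prod_eY_e$ over all injective maps of the resulting tree into $V$ with $v_0\mapsto i$ and $v_\ell\mapsto j$. The product runs over the images of the edges. Extend this definition multilinearly, and let $M_f$ be its value at $(f,\dots,f)$.

Finally, for a nonempty set $T$, let $\den(T)=\one_T^\top A\one_T/|T|^2$ and $\Vote_\beta(T)=\{v:N_T(v)\ge\beta|T|\}$. Empty sets are discarded whenever they arise.

\begin{algorithm}[ht]
\caption{\textsc{Cluster}$(G)$: Recovering a large cluster}\label{alg:main}
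\begin{algorithmic}[1]
\State Color the pairs at random
\State $\mathcal L\gets$ the union of \textsc{Candidates}$(G,p,q,s)$ over all $q<p$ in $n^{-4}\mathbb Z\cap[0,1]$ and all $s\in[n]$
\State $\hat q\gets\min_vN_V(v)/n$
\State Call $T\in\mathcal L$ \emph{significant} if $|T|(\den(T)-\hat q)^2\ge10^8\den(T)(1-\hat q)\log n$
\State $\hat p\gets$ the largest value of $\den(T)$ over significant $T$
\State \emph{Accept} $T\in\mathcal L$ if $\den(T)\ge\hat p-0.05(\hat p-\hat q)$ and $\Vote_{(\hat p+\hat q)/2}(T)=T$
\State Return the accepted sets of maximum size
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Candidates}$(G,p,q,s)$: Listing possible clusters for one guess}\label{alg:cand}
\begin{algorithmic}[1]
\State $\mathcal T\gets\{V\}$
\For{each $f\in\mathcal F$, provided $q>0$}
\State $\Pi\gets$ the projector onto the left singular vectors of $M_f$ with singular value $\ge\vartheta_0^\ell/4$
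\State $\Pi'\gets$ the projector onto the eigenvectors of $\Pi B_2\Pi$ with eigenvalue $>2\xi s$
\State Add to $\mathcal T$ the set $\{j:\Pi'_{jj}\ge C_1/s\}$ and, for each $j$, the set $\{i:\Pi'_{ij}\ge\xi/(2s)\}$
\EndFor
\For{each $T\in\mathcal T$}
\State Find $\hat X\in[0,1]^{T\times T}$ minimizing $\|\hat X-B_3[T]\|$ up to additive error $1$
\State For all $j,j'\in T$, let $T_{jj'}=\{i\in T:\hat X_{ij}\hat X_{ij'}\ge1/2\}$
\State Apply $\Vote_{(p+q)/2}$ to each $T_{jj'}$ a total of $n$ times, and output the results
\EndFor
\end{algorithmic}
\end{algorithm}

The trees have constant size and the minimization is convex. So the running time is polynomial, with spectral decompositions treated as exact, as usual.

\subsection{The analysis of Algorithm~\ref{alg:main}}
Rounding $p$ up and $q$ down to multiples of $n^{-4}$ changes the law of $G$ by at most $n^{-2}$ in total variation. It preserves (A) and (B), because $\Delta/p$, $\Delta/q$ and $\Delta/(1-q)$ do not decrease. We may therefore assume that the true $p$ and $q$ are among the guesses. Since $p(1-q)\ge\Delta$, condition (B) gives
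\begin{equation}\label{eq:B}
s_1\Delta^2\ge C_\eps\,p(1-q)\log n,\qquad s_1\Delta\ge C_\eps\log n.
\end{equation}

\paragraph{Tree polynomials follow the recursion.} Fix a scale $c\le R$, and let $x_a=cs_a/s_1$. For a rooted tree $\tau$ with $|\tau|$ vertices, put $\mu_a(\tau)=x_a^{|\tau|}$. Let $\tau_i$ and $\tau'_j$ be the subtrees at the children of the roots of $\tau$ and $\tau'$. Define recursively
\begin{equation}\label{eq:pair}
\langle\tau,\tau'\rangle_a=\sum\ \prod_{(i,j)\text{ matched}}\langle\tau_i,\tau'_j\rangle\prod_{i\text{ unmatched}}\mu_a(\tau_i)\prod_{j\text{ unmatched}}\mu_a(\tau'_j),
\end{equation}
and $\langle\tau,\tau'\rangle=\sum_a\pi_a\langle\tau,\tau'\rangle_a$. The sum in \eqref{eq:pair} runs over all partial matchings between the two sets of children. Extend these quantities linearly to tree polynomials.

They have a Gaussian interpretation. Suppose that $\langle\cdot,\cdot\rangle$ is positive semidefinite on trees of depth at most $t$. Let $Z(f)$ be a Gaussian process on their span, linear in $f$, with covariance $\langle f,f'\rangle$ and with mean $\mu_a(f)$ under $\E_a$. For $\mathcal E(f)=\exp(Z(f)-\langle f,f\rangle/2)$ we have
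\[
\E_a\,\mathcal E(f)\mathcal E(f')=\exp\big(\mu_a(f)+\mu_a(f')+\langle f,f'\rangle\big).
\]
For a tree $\tau$ of depth at most $t+1$, let $\He_\tau$ be the coefficient of $\prod_i\lambda_i$ in $\mathcal E(\sum_i\lambda_i\tau_i)$, and extend linearly. Comparing coefficients gives
\begin{equation}\label{eq:wick}
x_a\E_a\He_f=\mu_a(f),\qquad\E_a\He_f\He_{f'}=\langle f,f'\rangle_a.
\end{equation}
By induction, the forms are positive semidefinite at every depth. Moreover, $\He_\tau$ equals $\prod_iZ(\tau_i)$ plus terms of lower degree. So every polynomial in the variables $Z(\cdot)$ equals $\He_f$ for some $f$, whose coefficients depend polynomially on the covariances.

\begin{lemma}\label{lem:approx}
For all $t$ and $\delta>0$ there is $N=N(t,\delta,R)$ with the following property. There are tree polynomials $f_1,\dots,f_k$, with trees of size at most $N$ and coefficients in $[-N,N]$, such that $\mu_b(f_a)$ and $\langle f_a,f_b\rangle$ are both within $\delta$ of $K_t(a,b)$ for all $a,b$.
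\end{lemma}
\begin{proof}
For $t=0$ take $f_a=0$. Assume the claim for $t$, and use the notation \eqref{eq:L} for $K=K_t$. By Lemma~\ref{lem:Q}(b), the entries of $K$ and $Q(K)$ are bounded in terms of $t$ and $R$. Hence each fixed moment of $e^{\pm h_a}$ is bounded.

We first approximate $L_a$ by a fixed polynomial in boundedly many coordinates of $h$. Draw $b_1,\dots,b_m$ independently from $\pi$. Put $S=\sum_b\pi_be^{h_b}$ and $\hat S=\frac1m\sum_le^{h_{b_l}}$. The average of $\bar\E(S-\hat S)^4$ over the draw is $O(m^{-2})$, and we fix a draw achieving this bound. Negative moments of $S$ and $\hat S$ are bounded, by Jensen's inequality. So H\"older's inequality gives $\bar\E(L_a-e^{h_a}/\hat S)^2=O(1/m)$ for all $a$.

Now $e^{h_a}/\hat S$ is a fixed continuous function of $y=(h_a,h_{b_1},\dots,h_{b_m})$, of at most exponential growth. For every $\alpha>0$, such a function is a limit of polynomials in the norm $\sup_y|\cdot|\,e^{-\alpha\|y\|^2}$. (This is classical. If a finite measure times this weight annihilates all polynomials, then its Fourier transform is entire and vanishes identically.) For small $\alpha$, depending on $m,t,R$, the quantity $\bar\E e^{2\alpha\|y\|^2}$ is bounded. So for every $\delta'>0$ there are $m$ and a polynomial $\mathsf p$, depending only on $t,\delta',R$, such that $\tilde L_a=\mathsf p(h_a,h_{b_1},\dots,h_{b_m})$ satisfies $\bar\E(\tilde L_a-L_a)^2\le\delta'$. Choose $\delta'$ so that both $x_ax_b\E_b\tilde L_a=x_ax_b\bar\E\tilde L_aL_b$ and $x_ax_b\bar\E\tilde L_a\tilde L_b$ are within $\delta/2$ of $K_{t+1}(a,b)$.

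Take $f_1,\dots,f_k$ from the induction hypothesis with accuracy $\delta''$, and replace each $h_b$ in $x_a\tilde L_a$ by $Z(f_b)-K_{bb}/2$. Under every label, all means and covariances change by at most $\delta''$. The moments above are averages of fixed polynomials in these parameters, so they change by at most $\delta/2$ if $\delta''$ is small. The resulting variable is $\He_{f'_a}$ for a tree polynomial $f'_a$ with bounded trees and coefficients. Now apply \eqref{eq:wick}.
\end{proof}

\begin{lemma}\label{lem:F}
There is a finite set $\mathcal F$ of tree polynomials, depending only on $\eps$, such that the following holds. If $(1+\eps/2)\kappa\le c\le R$, then some $f\in\mathcal F$ and some $a$ with $s_a\ge s_1/e$ satisfy
\[
\langle f,f\rangle\le1\qquad\text{and}\qquad\mu_a(f)\ge\vartheta_0.
\]
If $c\ge1+\eps/2$, this holds for every $a$ with $s_a=s_1$.
\end{lemma}
\begin{proof}
For the last claim take the one-vertex tree. For the first, put $c'=c/\sqrt{1+\eps/2}$. By Lemma~\ref{lem:time}, there is a first time $t\le t_0(\eps)$ at which a diagonal entry exceeds $1$ at scale $c'$. Let it be the $a$-th. If $c'>1$, we may take $a=1$. Otherwise Lemma~\ref{lem:Q}(b) gives $1<e^2(c's_a/s_1)^2$, so $s_a\ge s_1/e$.

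At scale $c$ we therefore have $K_t(a,a)>1+\eps/2>\vartheta_0^2$. Take $f_a$ from Lemma~\ref{lem:approx} with a small $\delta=\delta(\eps)$. Then $f_a/\sqrt{K_t(a,a)+2\delta}$ satisfies both inequalities with a margin depending only on $\eps$. Rounding its coefficients to a fine enough grid preserves them and leaves finitely many possibilities.
\end{proof}

We now specify the \emph{target} clusters. If $s_1\ge R\,\sks$, they are the clusters of size $s_1$. Otherwise put $\theta=\sqrt{1-2\eta}/\sks$ and $c=\theta s_1$, so that $x_a=\theta s_a$. Since $\sqrt{1-2\eta}\,(1+\eps)\ge1+\eps/2$, Lemma~\ref{lem:F} applies, and the targets are the clusters it provides. In both cases, all largest clusters are targets if $s_1\ge(1+\eps)\sks$.

Fix a target $S=V_a$. Let $s=|S|$ and $u=\one_S/\sqrt s$, and consider the call \textsc{Candidates}$(G,p,q,s)$. By (A) and Proposition~\ref{prop:kappa}, we have $\sks\le e^{3/2}s\le5s$.

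\paragraph{Weighted paths lead to a small subspace.}
\begin{lemma}\label{lem:subspace}
There is $\xi\in(0,1)$, independent of $\ell$, such that the following holds for each fixed $\ell$. Suppose that $s_1<R\,\sks$, and let $f$ be given by Lemma~\ref{lem:F}. With high probability, $\rank\Pi\le32n\vartheta_0^{-2\ell}$ and $\|\Pi u\|^2\ge6\xi$.
\end{lemma}
\begin{proof}
From $s_1^2\Delta^2<R^2nq(1-q)$ and \eqref{eq:B} we get $s_1=O(n/\log n)$ and $d=\Omega(\log^2n)$. Put $w_{ij}=1/n+\theta X_{ij}$. These weights are $o(1)$, and their row sums are at most $1+R$. For $i\ne j$, direct computation gives
\[
\E Y_{ij}=\theta X_{ij},\qquad|\E Y_{ij}^2-1/n|\le d^{-1/2}\theta X_{ij},\qquad|\E Y_{ij}^m|\le d^{-1/2}w_{ij}\quad(m\ge3).
\]
In particular, $|\E Y_{ij}^m|\le w_{ij}$ for all $m\ge1$.

Consider a fixed connected multigraph with edge multiplicities $m_e$. Fix the image of one vertex, and sum $\prod_e\E Y_e^{m_e}$ over injective maps into $V$. Summing along a spanning tree shows that the total is $O(1)$, even in absolute value. An edge outside the spanning tree, or an edge with $m_e\ge3$, makes it $o(1)$. What remains are trees with single and double edges. For these, at an additive cost of $o(1)$, we may give double edges weight $1/n$. We may also drop injectivity, since a coincidence replaces a row sum by a single entry. Then a single edge starting in $V_b$ stays in $V_b$ and contributes $x_b$. A double edge moves to $V_{b'}$ with weight $\pi_{b'}$.

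Two subtrees of a tree have a connected intersection. So if copies of $\tau$ and $\tau'$ share a root in $V_b$, their surviving overlap patterns are exactly those enumerated by \eqref{eq:pair}, and they contribute $\langle\tau,\tau'\rangle_b+o(1)$. Write $M=M_f$ and $\vartheta=\mu_a(f)\ge\vartheta_0$. We claim that, up to $o(1)$,
\begin{equation}\label{eq:three}
\E\,u^\top Mu=\vartheta^\ell,\qquad\frac{\E\|M\|_F^2}n=\langle f,f\rangle^\ell,\qquad\E\|Mu\|^2=\vartheta^{2\ell}+\langle f,f\rangle_a\sum_{r=1}^\ell\vartheta^{2(\ell-r)}\langle f,f\rangle^{r-1}.
\end{equation}
In the first expression all edges are single, and each path edge together with its attached tree contributes $\vartheta$. In the second, two copies share both endpoints. Their paths must coincide, and each of $v_1,\dots,v_\ell$ contributes $\langle f,f\rangle$.

In the third, two copies share $v_0$ and end at $j,j'\in S$. Root their union at $j$. If the path from $j$ to $j'$ contains a double edge, then the last such edge must land in $S$, which costs a factor $s/n=o(1)$. Otherwise the two paths share exactly $v_0,\dots,v_r$ for some $r$, we have $v_r\in S$, and the parts attached beyond $v_r$ do not meet the other copy. Those parts contribute $\vartheta^{2(\ell-r)}$. If $r\ge1$, the vertex $v_r$ contributes $\langle f,f\rangle_a$, and each of $v_1,\dots,v_{r-1}$ contributes $\langle f,f\rangle$. This proves \eqref{eq:three}.

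Each of the three random variables is a bounded combination of sums over copies of connected rooted multigraphs. In each sum the root ranges over $m\ge s$ vertices, and the sum is divided by $m$. Expand the $2r$-th central moment of such a sum. A term vanishes unless every copy shares an edge with another copy, so the union has at most $r$ components. Each term is $O(\prod_ew_e)$, where the product is over the edges of the union. Hence each component contributes $O(m)$, and the moment is $O(m^{-r})$. Since $m\ge n^\eps/3$, a large constant $r$ shows that all three variables are within $m^{-1/4}$ of their means with high probability.

Thus $u^\top Mu\ge\vartheta^\ell/2$, $\|M\|_F^2\le2n$ and $\|Mu\|\le C_0\vartheta^\ell$. The constant $C_0\ge1$ does not depend on $\ell$, because the sum in \eqref{eq:three} is dominated by a geometric series. The Frobenius bound gives the rank bound. Finally, $u^\top Mu\le\|\Pi u\|\,\|Mu\|+\vartheta_0^\ell/4$ gives $\|\Pi u\|\ge1/(4C_0)$. Take $\xi=1/(96C_0^2)$.
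\end{proof}

\paragraph{A small subspace leads to a small vertex set.}
\begin{lemma}\label{lem:compress}
Let $l\in\{2,3\}$. Let $\Pi_0$ be a projector determined by the coloring and by the edges of colors less than $l$. With high probability,
\[
\|\Pi_0(B_l-X)\Pi_0\|\le\frac9\eta\,\sks\sqrt{\frac{\rank\Pi_0}n}+o(s_1).
\]
\end{lemma}
\begin{proof}
Write
\[
B_l-X=\frac{\Omega_l\circ(A-\E A)}{\eta\Delta}+\frac{(\Omega_l-\E\Omega_l)\circ X}\eta-I.
\]
By Lemma~\ref{lem:noise} with the identity projector, the last two terms have norm $O(\sqrt{s_1}+\sqrt{\log n})$. For the first, condition on the coloring and on the edges of smaller colors. Apply Lemma~\ref{lem:noise} with $r=O(\log n)$ and $\sigma^2\le q(1-q)\rank\Pi_0+p(1-q)s_1$. By \eqref{eq:B}, both $\sqrt{p(1-q)s_1}/\Delta$ and $\sqrt{\log n}/\Delta$ are $o(s_1)$.
\end{proof}

\begin{lemma}\label{lem:set}
For suitable $\ell$ and $C_1\ge1$, with high probability some $T\in\mathcal T$ satisfies
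\[
s':=|T\cap S|\ge\frac{\xi^2s}{4C_1}\qquad\text{and}\qquad\|B_3[T]-X[T]\|\le0.002s'.
\]
\end{lemma}
\begin{proof}
The family $\mathcal T$ does not depend on the edges of color $3$. By Lemma~\ref{lem:compress} for a coordinate projector, it suffices to find $T$ satisfying the first inequality and
\begin{equation}\label{eq:goal}
(9/\eta)\,\sks\sqrt{|T|/n}\le0.001s'.
\end{equation}
If $s_1\ge R\,\sks$, take $T=V$. Otherwise, Lemmas~\ref{lem:subspace} and~\ref{lem:compress} and the bound $\sks\le5s$ let us choose $\ell$ so that $\|\Pi(B_2-X)\Pi\|\le\xi s$.

The matrix $\Pi X\Pi$ is positive semidefinite with trace at most $n$. So Weyl's inequality gives $\rank\Pi'\le n/(\xi s)$. The range of $\Pi'$ lies in that of $\Pi$. Put $y=(\Pi-\Pi')u$, so that $\langle y,u\rangle=\|y\|^2$. Since $X\succeq s\,uu^\top$,
\[
2\xi s\|y\|^2\ge y^\top B_2y\ge s\|y\|^4-\xi s\|y\|^2.
\]
Hence $\|y\|^2\le3\xi$ and $\|\Pi'u\|^2\ge3\xi$. Let $S_0=\{j\in S:(\Pi'\one_S)_j\ge\xi\}$. The entries of $\Pi'\one_S$ on $S_0$ sum to at least $\xi s$, and $\|\Pi'\one_S\|^2\le s$. By Cauchy--Schwarz, $|S_0|\ge\xi^2s$.

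Suppose first that $T=\{j:\Pi'_{jj}\ge C_1/s\}$ contains $S_0$. Then $s'\ge\xi^2s$, and the rank bound gives $|T|\le n/(\xi C_1)$. So \eqref{eq:goal} holds for a large constant $C_1$.

Otherwise some $j\in S_0$ has $\sum_i(\Pi'_{ij})^2=\Pi'_{jj}<C_1/s$. Take $T=\{i:\Pi'_{ij}\ge\xi/(2s)\}$. Then $|T|\le4C_1s/\xi^2=o(n)$. Also $\sum_{i\in S\cap T}\Pi'_{ij}\ge\xi/2$, so Cauchy--Schwarz gives $s'\ge\xi^2s/(4C_1)$. Again \eqref{eq:goal} holds.
\end{proof}

\paragraph{A small vertex set leads to a dominated set.} Put $\gamma=\xi^2/(13C_1)$. The following notion plays the role of the plural sets of \cite{MPZ}.

\begin{definition}[Dominated set]
A set $T$ is \emph{$V_b$-dominated} if $|T|\ge\gamma s_1$ and $|T\cap V_b|\ge0.9|T|$.
\end{definition}

\begin{lemma}\label{lem:two}
For $T$ as in Lemma~\ref{lem:set}, some set $T_{jj'}$ is $S$-dominated.
\end{lemma}
\begin{proof}
Let $S'=S\cap T$. Since $X[T]$ is feasible, $\|\hat X-X[T]\|\le0.004s'+1\le0.005s'$. Thus $v=\hat X\one_{S'}/s'$ satisfies $\|v-\one_{S'}\|\le0.005\sqrt{s'}$. For independent uniform $j,j'\in S'$,
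\[
\E\sum_{i\in T}\big|\hat X_{ij}\hat X_{ij'}-\one_{S'}(i)\big|=\sum_{i\in S'}(1-v_i^2)+\sum_{i\in T\setminus S'}v_i^2\le0.02s'.
\]
So some $T_{jj'}$ differs from $S'$ in at most $0.04s'$ vertices. As $s\ge s_1/3$, this set is $S$-dominated.
\end{proof}

\paragraph{A dominated set leads to cluster recovery.} Let $W=A-qJ-\Delta X$ and $\zeta=10^{-4}\gamma^2$. We claim that, if $C_\eps$ is large, then with high probability
\begin{align}
|\one_U^\top W\one_{U'}|&\le\zeta\Delta\,m\max(m,s_1)&&\text{for all }m\text{ and all }U,U'\text{ of size at most }m,\label{eq:U1}\\
\|W\one_U\|_\infty&\le\zeta\Delta\max(|U|,s_1)&&\text{for }U\in\{V_1,\dots,V_k,V\}.\label{eq:U2}
\end{align}
In \eqref{eq:U1} the diagonal contributes at most $m$, which is negligible by \eqref{eq:B}. The rest is a sum of independent centered terms bounded by $2$, with total variance at most $2m^2p(1-q)$. By Bernstein's inequality and \eqref{eq:B}, the failure probability is $\exp(-\Omega(\zeta^2C_\eps m\log n))$, with an absolute implicit constant. There are at most $(n+1)^{2m}$ pairs $U,U'$. Similarly, each coordinate in \eqref{eq:U2} fails with probability $\exp(-\Omega(\zeta^2C_\eps\log n))$. This proves the claim.

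\begin{lemma}\label{lem:vote}
Assume \eqref{eq:U1} and \eqref{eq:U2}, and let $\beta\in[q+0.2\Delta,\,q+0.8\Delta]$. Then $n$ applications of $\Vote_\beta$ turn every $V_b$-dominated set into $V_b$. If such a set exists, then also $\Vote_\beta(V_b)=V_b$.
\end{lemma}
\begin{proof}
For $v\in V_w$ we have $N_T(v)=q|T|+\Delta|T\cap V_w|+(W\one_T)_v$. So if $|T\cap V_b|\ge0.9|T|$, every misclassified vertex has $|(W\one_T)_v|\ge0.1\Delta|T|$.

Let $T$ be dominated, so that $|T|\le2s_1$. If $\lceil0.01\gamma s_1\rceil$ misclassified vertices had the same sign of $(W\one_T)_v$, then \eqref{eq:U1} would give $0.001\gamma^2\Delta s_1^2\le4\zeta\Delta s_1^2$, which is false. So after one vote there are at most $0.02\gamma s_1\le0.03s_b$ errors.

Now suppose that $T$ differs from $V_b$ in $m\le0.03s_b$ vertices. Then $|T\cap V_b|\ge0.9|T|$ and $|T|\ge0.8\gamma s_1$. By \eqref{eq:U2}, every misclassified vertex has $|(W(\one_T-\one_{V_b}))_v|\ge0.07\gamma\Delta s_1$. There is no such vertex if $m=0$. If $m>0$ and $\lceil m/4\rceil$ of them had the same sign, then \eqref{eq:U1} for $T\setminus V_b$ and $V_b\setminus T$ would give $0.07\gamma/4\le2\zeta$, which is false. So each further vote at least halves the number of errors.
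\end{proof}

\paragraph{Testing whether a candidate is a cluster.}
\begin{lemma}\label{lem:test}
Outside an event of probability $O(n^{-10})$, the following holds. Suppose that \eqref{eq:U1} and \eqref{eq:U2} hold and that $\mathcal L$ contains a cluster of size at least $s_1/3$. Then a set $T\in\mathcal L$ with $|T|\ge s_1/3$ is accepted if and only if it is a cluster.
\end{lemma}
\begin{proof}
Since $s_k\le n/2$, \eqref{eq:U2} gives $q-\zeta\Delta\le\hat q\le q+(\frac12+\zeta)\Delta$. By \eqref{eq:U1}, every set $T$ with $|T|\ge s_1/3$ satisfies
\begin{equation}\label{eq:den}
\Big|\den(T)-q-\Delta\sum_b\frac{|T\cap V_b|^2}{|T|^2}\Big|\le3\zeta\Delta.
\end{equation}
For a cluster of this size, $\den(T)-\hat q\ge0.4\Delta$ and $\den(T)(1-\hat q)\le4p(1-q)$. It is therefore significant when $C_\eps\ge10^{10}$, and $\hat p\ge p-3\zeta\Delta$.

For fixed $T$ and $p<y\le1$, the Chernoff bound gives
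\[
\Pr[\den(T)\ge y]\le\exp\big(-\tfrac12|T|^2D_{\rm KL}(y\|p)\big),\qquad D_{\rm KL}(y\|p)\ge\frac{(y-p)^2}{2y(1-p)}.
\]
By a union bound, with probability $1-O(n^{-10})$ every $T$ with $y=\den(T)>p$ satisfies $|T|(y-p)^2\le44y(1-p)\log n$. If such a set is significant, then $(y-p)^2\le44\cdot10^{-8}(y-\hat q)^2$, so $y-p\le0.001\Delta$. Therefore $|\hat p-p|\le0.001\Delta$.

It follows that $(\hat p+\hat q)/2$ lies in the range of Lemma~\ref{lem:vote}. Also, the density required for acceptance lies in $[p-0.06\Delta,\,p-0.02\Delta]$. So clusters of size at least $s_1/3$ are accepted. Conversely, by \eqref{eq:den}, an accepted set of size at least $s_1/3$ is $V_b$-dominated for some $b$. It is fixed by voting, so it equals $V_b$ by Lemma~\ref{lem:vote}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} By Lemmas~\ref{lem:set}, \ref{lem:two} and~\ref{lem:vote} and a union bound, every target belongs to $\mathcal L$ with probability $1-O(n^{-3/\eps})$. There is at least one target, and its size is at least $s_1/3$. By Lemma~\ref{lem:test} it is accepted, and the accepted sets of maximum size are clusters. If $s_1\ge(1+\eps)\sks$, all largest clusters are targets, so they form the output. \qed

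\begin{proof}[Proof of Corollary~\ref{cor:peel}]
Run \textsc{Cluster}, delete its output, and repeat. Keep the grid of guesses and the values $\hat p,\hat q$ from the first round. As long as all rounds succeed, each deletes exactly the largest remaining clusters. So it suffices to consider the at most $n$ fixed vertex sets $V_j\cup\dots\cup V_k$ with $j\le k'$. Each has $n_j\ge n^\eps$ vertices and satisfies the hypotheses of the last claim of Theorem~\ref{thm:main}. (The assumption $k\ge2$ was used only to obtain $\hat p$ and $\hat q$.) Each later round therefore fails with probability $O(n_j^{-3/\eps})=O(n^{-3})$.
\end{proof}

\begin{remark}\label{rem:random}
Theorem~\ref{thm:main} also recovers a cluster of size at least $\smax/3$ in the random-label model when $\smax=o(n)$, after doubling $C_\eps$. With high probability, every size changes by $o(\smax)$. When $c=O(1)$, every fixed moment $\sum_b\pi_bx_b^j$ also changes by $o(1)$, by Hoeffding's inequality. The quantities $\mu_a(f)$ and $\langle f,f\rangle$ are polynomials in $x_a$ and these moments. So the conclusions of Lemma~\ref{lem:F} hold for the realized sizes up to $o(1)$, and $\sks\le5s$ still holds. The analysis uses (A) only through these facts, and it tolerates the $o(1)$ errors.
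\end{remark}

\section{Lower bounds}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. Put $\chi=\Delta^2/(q(1-q))=n/\sks^2$ and $D=\lfloor c_\eps\chi^{-1/8}\rfloor$. We may assume that $D\ge1$. Then $D^8\chi\le c_\eps^8$. Set
\[
\eta=\frac\eps{10},\qquad\delta=\frac{\eta^2}{64D},\qquad x_a=\frac{s_a}\sks=\sqrt{n\chi}\,\pi_a,\qquad y_a=\frac{x_a}{\sqrt{1-\eta}}\le1.
\]
Let $\mathsf Y$ be the diagonal matrix with entries $y_a$. The scale $x_1/\sqrt{1-\eps}$ is less than $\kappa$. Let $K$ be the limit of the recursion at that scale, and let $Q=Q(K)$. Then
\begin{equation}\label{eq:fixed}
\diag K\le1,\qquad\diag Q\le e^2,\qquad(1+\eta)\mathsf YQ\mathsf Y=\lambda K,\quad\text{where }\lambda=\frac{(1+\eta)(1-\eps)}{1-\eta}\le1-8\eta.
\end{equation}
We use the notation \eqref{eq:L} for this $K$, and view $L_a$ as a function on $\mathbb R^k$. For a tensor $\nu$ of order $r$ and $H\succeq0$, write $\|\nu\|_H^2=\nu^\top H^{\otimes r}\nu$. Define the symmetric tensors
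\[
U_r(a,w)=\E_w\nabla^rL_a(h).
\]

\begin{lemma}\label{lem:identity}
For every polynomial $m$ on $\mathbb R^k$ and every $a$,
\[
m(e_a)=\sum_w\pi_w\sum_{r\ge0}\frac1{r!}\big\langle\nabla^rm(e_w),U_r(a,w)\big\rangle.
\]
\end{lemma}
\begin{proof}
The density of $P_w$ with respect to $N(0,I)$ is $e^{h_w}$. Hence, for $v\in\mathbb R^k$,
\[
\sum_w\pi_we^{v_w}\E_wL_a(h+v)=\E_{g\sim N(0,I)}\,e^{h_a+v_a}=e^{v_a}.
\]
Apply the differential operator $m(\nabla_v)$ at $v=0$, using $m(\nabla)(e^{v_w}\varphi)=e^{v_w}m(e_w+\nabla)\varphi$.
\end{proof}

\paragraph{Perturbations of the fixed point contract.} For $H\succeq0$ define
\[
\cQ(H)_{ab}=(1+\eta)\sum_w\pi_w\sum_{r\le D}\frac1{r!}\,U_r(a,w)^\top H^{\otimes r}U_r(b,w).
\]
This matrix is positive semidefinite, and it is monotone in $H$.

\begin{lemma}\label{lem:contract}
If $H$ is $\delta$-close to $K$, then $\diag\cQ(H)\le8$, and $\mathsf Y\cQ(H)\mathsf Y$ is $(1-\eta)\delta$-close to $K$.
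\end{lemma}
\begin{proof}
We may take $H=K+\Gamma$ with $\Gamma\succeq0$ and $\diag\Gamma\le\delta$. Parseval's identity for Hermite polynomials reads $\E_w\varphi^2=\sum_r\frac1{r!}\|\E_w\nabla^r\varphi\|_K^2$. Expand $(K+\Gamma)^{\otimes r}$, and use this identity to sum over the number of factors $K$. This gives
\[
\cQ(H)\preceq(1+\eta)\sum_{j\le D}Q_j,\qquad\text{where}\quad v^\top Q_jv=\frac1{j!}\,\bar\E\Big\|\nabla^j\sum_av_aL_a\Big\|_\Gamma^2.
\]
Here $Q_0=Q$. Since $\nabla L_a=L_a(e_a-\rho)$ and $\|\rho\|_\Gamma^2\le\delta$, we have
\[
Q_1\preceq(1+\eta)\,Q\circ\Gamma+(2\delta/\eta)\,Q.
\]
Each entry of $\nabla^jL_a$ is a signed sum of products of $L_a$ with at most $j$ factors $\rho_b$. The gradient of each factor has $\ell_1$-norm at most twice that factor. By induction, $\|\nabla^jL_a\|_1\le2^jj!\,L_a$, and so $Q_j(a,a)\le(4\delta)^jj!\,Q_{aa}$. As $4\delta D\le1/2$,
\[
\sum_{2\le j\le D}Q_j(a,a)\le64\delta^2Q_{aa}\le\eta\delta\,Q_{aa}.
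\]
Thus $\diag\cQ(H)\le(1+\eta)(1+5\delta)e^2\le8$. By \eqref{eq:fixed}, we have $\mathsf Y\cQ(H)\mathsf Y\preceq\lambda(1+2\delta/\eta)K+\Gamma'$, where $\Gamma'\succeq0$ and $\Gamma'_{aa}\le\lambda(1+2\eta)\delta K_{aa}$. The coefficient of $K$ is at most $1$, and $\Gamma'_{aa}\le(1-\eta)\delta$.
\end{proof}

Cycles will force two labels to be equal. We handle such constraints with random signs, which avoids any loss in $k$. Let $\alpha=\eta\delta/(20D^2)$, and let $\psi_{t,l}\in\{\pm1\}^k$ be independent and uniform. Starting from $\Sigma_0=0$, define for $0\le N<D$
\[
\Psi_N=\alpha\Big(I+\sum_{l=1}^D\psi_{N,l}\psi_{N,l}^\top\Big),\quad H_N=\mathsf Y\Sigma_N\mathsf Y+\sum_{t\le N}\Psi_t,\quad\Sigma_{N+1}=\cQ(H_N)+\sum_{t\le N}\Psi_t\circ\Sigma_t.
\]
The matrix $\Sigma_N$ is independent of the vectors $\psi_{N,l}$. We claim that, for all values of the signs,
\begin{equation}\label{eq:Sigma}
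\Sigma_{N+1}\succeq\Sigma_N+\Psi_N\circ\Sigma_N,\qquad H_N\text{ is $\delta$-close to }K,\qquad\diag\Sigma_{N+1}\le9.
\end{equation}
All three follow by induction. The difference in the first statement is $\cQ(H_0)$ for $N=0$. For $N\ge1$ it is $\cQ(H_N)-\cQ(H_{N-1})$, and $H_N\succeq H_{N-1}$. For the other two, note that $\diag\Psi_t\le2\alpha D$. So the terms of $H_N$ other than $\mathsf Y\cQ(H_{N-1})\mathsf Y$ have total diagonal at most $20\alpha D^2=\eta\delta$. Now apply Lemma~\ref{lem:contract}.

\paragraph{Exposing one label at a time.} A \emph{pinned model} is specified by a set $\cP\subseteq V$ and fixed labels on $\cP$. The other labels are independent with law $\pi$. Given the labels, pairs are joined independently. A pair $\{i,j\}$ that meets $\cP$ is joined with probability $q+(\Delta/\eta)\one\{z_i=z_j\}$, and the other pairs have their usual probabilities. For small $c_\eps$ we have $\Delta/(1-q)\le\sqrt{3\chi}\le\eta^2$, so the model is well defined. For $\cM$ disjoint from $\cP$ and a tensor $\nu$ indexed by $[k]^\cM$, put
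\[
\nu[f]=\sum_{z_\cM}\nu(z_\cM)\,\E[f\mid z_\cM].
\]

\begin{lemma}\label{lem:induct}
Let $\deg f+|\cM|\le N$ and $|\cP|+N\le D$. In every pinned model on $\cP$, and for every $\nu$,
\[
\nu[f]^2\le\E f^2\cdot\E_\psi\|\nu\|_{\Sigma_N}^2.
\]
\end{lemma}
\begin{proof}
If $\cM=\emptyset$, then $\nu$ is a scalar and the claim is Cauchy--Schwarz. This covers $N=0$. We pass from $N$ to $N+1$. Assume that $f$ is multilinear, and fix $i\in\cM$. Let $\E^w$ refer to the model in which $i$ is also pinned, with label $w$.

\emph{Step 1: a lower bound on $\E f^2$.} Given $z_i=w$, the graph can be generated as follows. Draw $A'$ from the model $\E^w$, and keep all its entries away from $i$. Then draw the entries $A_{ij}$ independently, with means
\[
\Theta_j=(1-\eta)q+\eta A'_{ij}\quad(j\notin\cP),\qquad\Theta_j=q+(\Delta/\eta)\one\{z_j=w\}\quad(j\in\cP).
\]
In every case $\Theta_j(1-\Theta_j)\ge v:=(1-\eta)q(1-q)$. For $F\subseteq V\setminus\{i\}$, let $f_{w,F}$ be the derivative of $f$ in the variables $(A_{ij})_{j\in F}$, evaluated at $A_{i\cdot}=\Theta$. It is a polynomial in $A'$ of degree at most $\deg f-|F|$. It vanishes if $|F|>\deg f$, and we omit such $F$ below. Orthogonality of the products $\prod_{j\in F}(A_{ij}-\Theta_j)$ gives
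\begin{equation}\label{eq:energy}
\E f^2\ge\sum_w\pi_w\sum_Fv^{|F|}\,\E^wf_{w,F}^2.
\end{equation}

\emph{Step 2: an expansion of $\nu[f]$.} Let $\Delta_j=\Delta/\eta$ for $j\in\cP$ and $\Delta_j=\Delta$ otherwise, and put $\Delta_F=\prod_{j\in F}\Delta_j$. Fix all labels except $z_i$. For $t\in\mathbb R^k$, let $m(t)$ be the value of $f$ when $A_{ij}$ is replaced by $q+\Delta_jt_{z_j}$ and all other entries are replaced by their means. By multilinearity, $m(e_a)$ is the conditional mean of $f$ given $z_i=a$. Lemma~\ref{lem:identity} and the chain rule give
\[
m(e_a)=\sum_w\pi_w\sum_F\Delta_F\,U_{|F|}(a,w)(z_F)\,\E^w[f_{w,F}\mid z].
\]
Split $F$ into $F_1=F\cap(\cP\cup\cM)$ and $F_0=F\setminus F_1$. Multiply by $\nu(a,z_{\cM-i})$, sum over $a$ and $z_{\cM-i}$, and average over the remaining labels. Since $\pi_b=y_b\sqrt{(1-\eta)/(n\chi)}$, we obtain
\[
\nu[f]=\sum_w\pi_w\sum_F\Delta_F\Big(\frac{1-\eta}{n\chi}\Big)^{|F_0|/2}\nu_{w,F}[f_{w,F}].
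\]
The bracket on the right is taken in the model $\E^w$, on the set $\cM'=(\cM-i)\cup F_0$, with
\[
\nu_{w,F}(z_{\cM'})=\prod_{j\in F_0}y_{z_j}\sum_a\nu(a,z_{\cM-i})\,U_{|F|}(a,w)(z_F).
\]
We have $\deg f_{w,F}+|\cM'|\le N$ and $|\cP|+1+N\le D$, so the induction hypothesis applies. Together with Cauchy--Schwarz and \eqref{eq:energy}, it gives
\begin{equation}\label{eq:CS}
\nu[f]^2\le\E f^2\sum_w\pi_w\sum_Fn^{-|F_0|}\Big(\frac{2\chi}{\eta^2}\Big)^{|F_1|}\E_\psi\|\nu_{w,F}\|_{\Sigma_N}^2.
\end{equation}

\emph{Step 3: removing the constraints.} Let $r=|F|$ and $\tilde\nu_{w,r}=\sum_a\nu(a,\cdot)\otimes U_r(a,w)$. This tensor has $|\cM|-1$ old coordinates and $r$ new ones. The tensor $\nu_{w,F}$ is obtained from it by one operation on the new coordinate of each $j\in F$. We bound the corresponding factors of the quadratic form $\|\nu_{w,F}\|_{\Sigma_N}^2$.
\begin{itemize}
\item If $j\in F_0$, the coordinate is multiplied by $\mathsf Y$. The factor is $\mathsf Y\Sigma_N\mathsf Y\preceq H_N$.
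\item If $j\in\cP$, the coordinate is fixed to $z_j$. The factor is $e_{z_j}e_{z_j}^\top\preceq\alpha^{-1}H_N$.
\item If $j\in\cM-i$, the coordinate is set equal to the old coordinate of $j$. Write $\one\{b=b'\}=\E\,\psi(b)\psi(b')$, using a different vector $\psi=\psi_{N,l}$ for each such $j$. By Jensen's inequality, these expectations can be moved outside the squared norm. The factor on the two coordinates is then $(\psi\psi^\top\circ\Sigma_N)\otimes\psi\psi^\top\preceq\alpha^{-2}\,\Sigma_{N+1}\otimes H_N$, by \eqref{eq:Sigma}.
\end{itemize}
Each remaining old coordinate has the factor $\Sigma_N\preceq\Sigma_{N+1}$. Therefore
\[
\E_\psi\|\nu_{w,F}\|_{\Sigma_N}^2\le\alpha^{-2|F_1|}\,\E_\psi\,\tilde\nu_{w,r}^\top\big(\Sigma_{N+1}^{\otimes(|\cM|-1)}\otimes H_N^{\otimes r}\big)\tilde\nu_{w,r}.
\]

\emph{Step 4: summation.} Put $\omega=2\chi/(\eta\alpha)^2$. Since $|\cP\cup\cM|\le D$, for $r\le D$ we have
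\[
\sum_{|F|=r}n^{-|F_0|}\omega^{|F_1|}\le\frac{(1+D\omega)^r}{r!}\le\frac{1+\eta}{r!}.
\]
The last inequality holds for small $c_\eps$, because $D^2\omega=O_\eps(D^8\chi)$. Substitute into \eqref{eq:CS} and use the definition of $\cQ$. This yields
\[
\nu[f]^2\le\E f^2\cdot\E_\psi\,\nu^\top\big(\Sigma_{N+1}^{\otimes(|\cM|-1)}\otimes\cQ(H_N)\big)\nu,
\]
where $\cQ(H_N)$ acts on coordinate $i$. Since $\cQ(H_N)\preceq\Sigma_{N+1}$, the induction is complete.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.} Apply Lemma~\ref{lem:induct} with $\cP=\emptyset$ and $N=D$, and let $\nu$ be the point mass at $z_\cM$. By \eqref{eq:Sigma}, we have $\|\nu\|_{\Sigma_D}^2=\prod_{j\in\cM}\Sigma_D(z_j,z_j)\le9^{|\cM|}$. \qed

\section{Conclusion}\label{sec:concl}
For every list of sizes satisfying (B), a large cluster can be recovered above $\kappa\,\sks$ without knowledge of the parameters. When this size is well above $\sqrt n$, low-degree polynomials fail below it. Three questions remain open.
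\begin{enumerate}
\item Between $\kappa\,\sks$ and $\sks$ we guarantee only a cluster of size at least $\smax/3$. Is the largest cluster always the first to become recoverable?
\item The exponent in our running time is large and depends on $\eps$, so the algorithm of \cite{MPZ} is much faster where it applies. Can message passing reach $\kappa$ in nearly linear time?
\item We have not optimized $C_\eps$ or the degree in Theorem~\ref{thm:lower}. The one-cluster bound of \cite{SW} suggests that the right degree has order $\sks^2/n$.
\end{enumerate}

\end{document}
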